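\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Analysis of Optimal Storage Control\\ for Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A storage system lets a consumer under dynamic pricing choose when to pay for energy. For known demand and independent prices, Wu, Wang, Wu, Wang and Yu give two guarantees for their expected threshold algorithm: it minimizes the expected bill, and its regret on a one-shot load obeys an explicit bound when the prices are identically distributed. We give short, self-contained proofs of both. Optimality follows by summing one inequality over time. This treats one-shot and general loads together, needs no decomposition lemma, and allows dependent prices. The regret bound takes two one-line estimates, and both of its terms improve.
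\end{abstract}

\section{Introduction}
\IEEEPARstart{U}{nder} dynamic pricing, the cost of a load depends on when its energy is bought. Storage allows early purchases, but energy bought now occupies capacity that could be filled more cheaply later. The decisions at different times are therefore coupled.

Wu \textit{et al.} \cite{wu} handle this coupling with the \textit{expected threshold algorithm} (ETA). It cuts the demand into one-shot loads, and buys each load once the price is at most the expected cost of waiting. Their main result is that ETA is an optimal online policy \cite[Theorem 1 and Proposition 1]{wu} with an explicit regret bound \cite[Theorem 2]{wu}.

In this paper, we prove the whole of this result more simply. The idea for optimality is to value the \emph{empty} part of the storage at ETA's own thresholds. In each slot, any policy is then charged either the price or the threshold for each unit it could buy, and ETA is always charged the smaller one.

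\subsection{Literature Review}
Chau \textit{et al.} introduce the one-shot load decomposition for worst-case analysis in \cite{chau}. Wu \textit{et al.} propose ETA and study its one-shot optimality in \cite{wu0}, and add general loads and the regret bound in \cite{wu}. We know of no other proof of that bound. All our references to \cite{wu} concern its arXiv version.

Threshold policies for such problems are much older. Golabi derives optimal critical prices for an inventory with known demand in \cite{golabi}. Muharremoglu and Tsitsiklis analyze inventories one unit at a time in \cite{mt}, and Berling and Mart\'inez-de-Alb\'eniz use this approach for random purchase prices in \cite{berling}. For richer storage models, van de Ven \textit{et al.} obtain thresholds from the convexity and subdifferentials of the value function in \cite{ven}, and Xu \textit{et al.} compute the value function from the price distributions in \cite{xu}.

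A second related line is optimal stopping. The one-shot problem is the Cayley--Moser problem \cite{moser}. Our optimality proof adapts the classical martingale verification argument for stopping problems \cite{snell}, applying it to all units of demand at once. The survival function formulas in our regret proof are standard. Li and Wu combine them with H\"older's inequality to bound competitive ratios in \cite{li}.

\subsection{Our Contributions}
The policy and its two guarantees belong to \cite{wu}. We contribute the following simplifications.
\begin{itemize}
\item \textit{One Inequality for Optimality}: The route in \cite{wu} solves the one-shot problem by induction and a first order condition, compares the solution spaces before and after decomposition, and then transfers optimality. We replace these three steps by the sum of inequality (\ref{key}) over time. Competing policies are never decomposed into stopping rules, and no Bellman equation or convexity argument is needed.
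\item \textit{A Direct Regret Bound}: The offline estimate in \cite{wu} uses the density of the minimum, a Cauchy--Schwarz inequality for each horizon, a recursion between successive ratios, and two telescoping products. One application of Jensen's inequality replaces all of these, and improves a factor $T$ to $2^{T-1}$. For the online estimate we keep the reciprocal argument of \cite{wu}.
\end{itemize}

Section \ref{sec:model} describes the model. Section \ref{sec:control} defines ETA, proves its optimality and states the regret bound, and Section \ref{sec:con} concludes. Appendix A proves the regret bound. Appendix B records three points for readers comparing with \cite{wu}.

\section{Load Serving in Cumulative Form}
\label{sec:model}
A consumer has known demands $d_1,\dots,d_T\ge0$ and a lossless, initially empty storage of capacity $B$. In slot $t$ it sees the price $p_t$, buys $g_t\ge0$ for direct use and $b_t\ge0$ for charging, and discharges $c_t\ge0$, subject to $g_t+c_t=d_t$.

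\subsection{General Load Serving Problem}
Let $D_t=\sum_{s\le t}d_s$ and $x_t=\sum_{s\le t}(g_s+b_s)$ be the cumulative demand and purchase. The stored energy is $x_t-D_t$, which must lie in $[0,B]$.

We also require $x_T=D_T$. For the non-negative prices of \cite{wu} this loses nothing, because replacing each $x_t$ by $\min\{x_t,D_T\}$ preserves feasibility and increases no purchase. Put $x_0=U_0=0$ and $U_t=\min\{D_t+B,D_T\}$ for $t\ge1$. The constraints become
\begin{equation}
\max\{x_{t-1},D_t\}\le x_t\le U_t,\qquad 1\le t\le T,
\label{feas}
\end{equation}
and the bill is
\begin{equation}
C=\sum\nolimits_{t=1}^{T}p_t(x_t-x_{t-1}).
\end{equation}
Conversely, any sequence satisfying (\ref{feas}) is realized by taking $g_t=\min\{x_t-x_{t-1},d_t\}$ and charging or discharging the difference.

\subsection{One-shot Loads}
We label the units of demand by \emph{levels} $y\in(0,D_T]$, so that slot $t$ buys the levels in $(x_{t-1},x_t]$. Level $y$ becomes available in slot $s(y)$ and is due in slot $e(y)$, where
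\[
s(y)=\min\{t:y\le U_t\},\quad e(y)=\min\{t:y\le D_t\}.
\]
The levels that share a window $[s(y),e(y)]$ form one of the one-shot loads of \cite{chau,wu}. The \emph{one-shot load serving problem} is the special case $d_1=\dots=d_{T-1}=0$, $d_T=B=1$.

\section{Optimal Control and Regret}
\label{sec:control}
Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ describe the consumer's information, including any private randomization. An \emph{online policy} is a sequence satisfying (\ref{feas}) in which each $x_t$ is $\mathcal F_t$-measurable. Relations between random variables are understood almost surely.

\vspace{0.1cm}
\noindent\emph{Assumption}: Each $p_t$ is integrable and $\mathcal F_t$-measurable.

\subsection{Threshold Control Policy}
For $t=T,\dots,0$ and $y\in(0,D_T]$, define
\begin{equation}
\theta_t(y)=
\begin{cases}
+\infty, & y\le D_t,\\
\E\big[\min\{p_{t+1},\theta_{t+1}(y)\}\,\big|\,\mathcal F_t\big], & y>D_t.
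\end{cases}
\label{theta}
\end{equation}
In slot $t$, ETA buys every unbought level $y\le U_t$ with $p_t\le\theta_t(y)$. When each $p_{t+1}$ is independent of $\mathcal F_t$, the thresholds are deterministic, and (\ref{theta}) is the recursion \cite[Eqs. (5) and (19)]{wu} for a load due in slot $e(y)$. This is therefore the policy of \cite{wu}.

The function $\theta_t$ is constant on each interval $(D_{j-1},D_j]$, so all integrals over levels below are finite sums. For $y>D_t$, the variable $\theta_t(y)$ is integrable. Moreover, $\theta_t$ is non-increasing in $y$: this holds for $\theta_T$, and each step of (\ref{theta}) preserves it. Hence ETA always buys an initial segment $(x_{t-1},x_t]$ of $(x_{t-1},U_t]$. The infinite thresholds force $x_t\ge D_t$, so ETA is an online policy.

\subsection{Optimality of ETA}

\noindent\textbf{Theorem 1}: Every online policy satisfies
\begin{equation}
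\E[C]\ge\sum_{t=1}^{T}\int_{U_{t-1}}^{U_t}\E[\theta_{t-1}(y)]\,dy,
\label{value}
\end{equation}
and ETA attains equality. Thus ETA is optimal for the general load serving problem, and in particular for the one-shot problem.

\vspace{0.1cm}
\noindent\textbf{Proof}: Fix an online policy, and value its unused capacity by
\[
\Phi_t=\int_{x_t}^{U_t}\theta_t(y)\,dy .
\]
This is integrable because $x_t\ge D_t$, and $\Phi_0=\Phi_T=0$. We have
\begin{equation}
p_t(x_t-x_{t-1})+\Phi_t\ge\int_{x_{t-1}}^{U_t}\min\{p_t,\theta_t(y)\}\,dy,
\label{key}
\end{equation}
since the left side charges each level in $(x_{t-1},U_t]$ the price $p_t$ if it is bought, and $\theta_t(y)$ if it is not. ETA always picks the smaller charge, so it attains equality.

Now $x_{t-1}$ is $\mathcal F_{t-1}$-measurable and at least $D_{t-1}$. By (\ref{theta}), the conditional expectation of the right side of (\ref{key}) given $\mathcal F_{t-1}$ is
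\[
\int_{x_{t-1}}^{U_t}\theta_{t-1}(y)\,dy
=\Phi_{t-1}+\int_{U_{t-1}}^{U_t}\theta_{t-1}(y)\,dy .
\]
Take expectations in (\ref{key}) and sum over $t$. The terms $\E[\Phi_t]$ cancel, which leaves (\ref{value}), with equality for ETA. \hfill$\blacksquare$

\subsection{Regret Bound of ETA}
As in \cite{wu}, let the prices now be \textit{i.i.d.} copies of a variable $p$ with density $f$ and finite mean $\mu$, each independent of the earlier information. Define
\[
v_1=\mu,\qquad v_i=\E[\min\{p,v_{i-1}\}]\quad(i\ge2),
\]
and let $m_n$ be the expected minimum of $n$ such prices. In the one-shot problem, (\ref{theta}) gives $\theta_t=v_{T-t}$ for $t<T$. By Theorem 1, ETA has expected cost $v_T$. The offline optimum buys at the lowest price, so the regret is
\[
R(T)=v_T-m_T .
\]
The parameters of the bound in \cite{wu} are
\begin{equation}
\alpha=\frac{m_2}{2\mu},\qquad
\beta_i=\inf_{0\le u\le v_{i-1}}f(u)\quad(i\ge2).
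\label{param}
\end{equation}
Two ways of indexing $\beta_i$ occur in \cite{wu}. We use the one that gives the stronger statement (see Appendix B).

\vspace{0.1cm}
\noindent\textbf{Theorem 2}: If $p$ is non-negative, then for every $T\ge1$,
\begin{align}
R(T)&\le\frac{2}{2/\mu+\sum_{i=2}^{T}\beta_i}-(2\alpha)^{T-1}\mu
\label{new}\\
&\le\frac{2}{\sum_{i=2}^{T}\beta_i}-T\alpha^{T-1}\mu,
\label{old}
\end{align}
where $2/0=+\infty$.

\vspace{0.1cm}
Bound (\ref{old}) is \cite[Theorem 2]{wu}. The proof is in Appendix A.

For an example, let $p$ be uniform on $[a,b]$, with standard deviation $\sigma=(b-a)/(2\sqrt3)$. Subtracting $a$ from every price lowers both $v_T$ and $m_T$ by $a$, so we may take $a=0$. Then $\mu=b/2$, $\beta_i=1/b$ and $\alpha=1/3$, and (\ref{new}) reads
\begin{equation}
R(T)\le\frac{4\sqrt3\,\sigma}{T+3}-\sqrt3\,\sigma\Big(\frac23\Big)^{T-1}.
\label{unif}
\end{equation}

\noindent\textbf{Remark}: Theorem 1 also covers the offline problem, by letting $\mathcal F_0$ contain all prices. In that case $\theta_{s(y)-1}(y)$ is the lowest price in the window of $y$. Subtracting the offline value of (\ref{value}) from the online one shows that the regret of ETA on a general load is exactly
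\[
\int_0^{D_T}R\big(e(y)-s(y)+1\big)\,dy .
\]
So Theorem 2 bounds this regret as well.

\section{Conclusion}
\label{sec:con}
Valuing unused capacity at the thresholds reduces the optimality of ETA to choosing the smaller of two numbers at each level. Writing the online and offline costs through the survival function reduces the regret bound to two short estimates. The optimality proof relies on the feasible purchases lying between two fixed curves. Charging rate limits and uncertain demand, which are also outside the model of \cite{wu}, would need further arguments.

\section*{Appendix}
\subsection{Proof for Theorem 2}
\noindent\textbf{Proof}: Let $G(u)=\Pr(p>u)$. Integrating tail probabilities gives
\[
m_n=\int_0^\infty G(u)^n\,du,\qquad v_i=\int_0^{v_{i-1}}G(u)\,du .
\]
Since $p>0$ almost surely, $\mu$ and all $v_i$ are positive.

\emph{Offline cost.} The function $G/\mu$ is a probability density on $[0,\infty)$. If $Y$ has this density, Jensen's inequality gives
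\[
\frac{m_T}{\mu}=\E\big[G(Y)^{T-1}\big]\ge\big(\E[G(Y)]\big)^{T-1}=(2\alpha)^{T-1}.
\]

\emph{Online cost.} On $[0,v_{i-1}]$ we have $G(u)\le1-\beta_iu$, so
\[
v_i\le v_{i-1}\Big(1-\frac{\beta_iv_{i-1}}2\Big)\le\frac{v_{i-1}}{1+\beta_iv_{i-1}/2}.
\]
Taking reciprocals, as in \cite{wu}, gives $1/v_i\ge1/v_{i-1}+\beta_i/2$. Hence $2/v_T\ge2/\mu+\sum_{i=2}^T\beta_i$.

The two estimates give (\ref{new}). Then (\ref{old}) follows from $\mu>0$ and $2^{T-1}\ge T$. \hfill$\blacksquare$

\subsection{Notes on the Original Statements}
\emph{Indexing.} In \cite{wu}, $\beta_i$ is the infimum of $f$ on $[0,\theta_i]$. The proof there counts thresholds from the deadline, so that $\theta_i=v_{i-1}$. This is (\ref{param}). The main text counts forward in time, so that $\theta_i=v_{T-i}$ for $i<T$ and $\theta_T=\infty$. The infimum of $f$ on $[0,\infty)$ is zero, so forward counting turns the sum in (\ref{old}) into our $\sum_{i=2}^{T-1}\beta_i$. This only weakens the bound, and Theorem 2 covers both readings.

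\emph{The decomposition lemma.} The printed proof of \cite[Lemma 1]{wu} asserts that a feasible policy holds at most $d_t$ in storage at time $t$. This fails for a policy that charges in a slot with no demand. Theorem 1 establishes \cite[Proposition 1]{wu} without that lemma.

\emph{The uniform example.} We give (\ref{unif}) in place of the illustration \cite[Eq. (16)]{wu}, which does not hold as printed. For prices uniform on $[9,11]$ and $T=3$, its right side is $2-30(241/60)^2<0$, whereas regret is non-negative. The $O(\sigma/T)$ rate that it is meant to show does hold, by (\ref{unif}).

\end{document}
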